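# Exploring deterministic systems with linear Q* from changing start states takes quadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract** In a deterministic episodic system whose optimal action values are exactly linear in $d$ features, an agent that tracks which values it already knows can explore efficiently, whatever the sequence of start states. Such an agent stores on the order of $d^2$ numbers. We prove that the quadratic cost is unavoidable. With unit-bounded features and weights, and polylogarithmic horizon and number of actions, every randomized agent that keeps at most $d^2$ bits between episodes can be forced to lose a constant amount of reward in each of $d^{\log d}$ episodes. With $d^2\,\mathrm{polylog}\,d$ bits, $d\,\mathrm{polylog}\,d$ such episodes suffice. The lower bound becomes $2^{d^{\Omega(1)}}$ when the horizon and number of actions are small powers of $d$. It uses a sequence of start states fixed in advance; with a single start state and polylogarithmic horizon and number of actions, nearly linear memory is enough. The main tool is a stream of exact linear labels whose low-order digits act as noise for every machine of bounded memory.

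**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · Exploration · Memory–sample tradeoffs · Linear function approximation · Pseudorandomness

## 1 Motivation

Li et al. (2011) argued that efficient exploration rests on a learner's ability to separate what it knows from what it does not, and they formalized that ability as KWIK learning. Their opening example is noise-free linear regression, in which an input is known when it lies in the span of earlier inputs. The same idea is enough to explore any deterministic episodic system with a linear optimal value function (Wen and Van Roy 2013).

This kind of self-knowledge is expensive to store. A linear value function has $d$ parameters, while a span has about $d^2$. Li et al. single out low space usage as an advantage of model-free methods, and Q-learning with linear features keeps only one weight vector. Could a sketch, a small ensemble, or some other compact summary take the place of the span?

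We show that, when start states change from episode to episode, none can. The bound covers all algorithms, with unlimited computation, and it holds at constant accuracy. At that accuracy a good policy has a description of nearly linear size, and gradient descent finds one if it is shown the correct values. The quadratic cost appears when the agent has to discover those values itself.

The proof reverses another question of Li et al., who asked how to make noise-free KWIK algorithms tolerate noise. We show that a small-memory algorithm, for a problem containing a free linear term, must already tolerate a small amount of noise. It therefore fails on tasks that can be solved only by using exact observations.

Section 2 illustrates the idea. Section 3 states the results and relates them to earlier work. Section 4 gives the upper bounds. Section 5 proves the result about exact labels, and Sect. 6 applies it to exploration. Section 7 lists open problems.

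## 2 An example

A courier chooses one route per day. On day $t$ she sees a vector $x_t\in\mathbb R^n$ of market conditions. She is paid $\psi\cdot x_t$, for an unknown $\psi$, plus a bonus that depends on her route. A few routes, hidden among exponentially many, carry a large bonus. The other bonuses are minute, but their exact values are clues to where the good routes lie.

A courier who remembers past inputs can read the clues. Any $n+1$ days satisfy a relation $\sum_t a_tx_t=0$. The same combination of her payments cancels $\psi$ and leaves an exact equation in the bonuses.

A courier who keeps only an estimate of $\psi$ must make it more accurate than the clues are small. With independent isotropic inputs this is easy, because gradient descent converges geometrically. Suppose instead that the inputs spend the first half of her career in one random subspace and the second half in another, and that each half is divided in the same way. To combine two periods precisely, she must remember how the first subspace meets the second. We will show that without quadratic memory she behaves almost exactly as if the minute bonuses were zero.

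## 3 Formal definition and related work

Norms are Euclidean, logarithms are to base 2, and all maps are measurable.

### 3.1 Systems and agents

**Definition 1** A *linear deterministic system* has deterministic transitions, deterministic rewards in $[0,1]$, and at most $A$ actions per state. Every episode ends within $H$ steps. The state space and a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ are known to the agent. The transitions and rewards are unknown. For some unknown $\theta$ with $\|\theta\|\le 1$, the optimal undiscounted action values satisfy
$$Q^*(s,a)=\theta\cdot\phi(s,a)\quad\text{for all }(s,a).$$

Episode $t$ begins in a state $s_t$. The sequence $s_1,s_2,\dots$ is fixed in advance and revealed one episode at a time. An episode is *$\epsilon$-bad* if its total reward is below $V^*(s_t)-\epsilon$, where $V^*(s)=\max_aQ^*(s,a)$.

**Definition 2** An *$M$-bit agent* carries a string in $\{0,1\}^M$ from each episode to the next. Within an episode it observes states and rewards exactly and has unlimited time and workspace. It may use the episode number and an unlimited read-only random tape.

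### 3.2 Main results

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $d,H,L,M$ be positive integers with*
$$d\ge CL^4,\qquad CL^3\log d\le H\le 2^L,\qquad M\le \frac{d^2H}{CL^4}.$$
*There are a state space and a feature map, with at most $24L+1$ actions per state, such that for every $M$-bit agent, some linear deterministic system and some sequence of start states make all of the first $2^L$ episodes $\frac1{25}$-bad with probability at least $1-3\cdot2^{-L}$.*

For large $d$, take $L=\lceil\log^2d\rceil$ and $H=\lceil CL^4\rceil$. An agent with $d^2$ bits then suffers at least $d^{\log d}$ bad episodes. Taking $L=\lceil d^a\rceil$ for a fixed $0<a<1/4$ gives $2^{d^a}$ bad episodes at horizon $O(d^{4a})$.

The next theorem shows that more memory, a fixed start state, or a teacher each removes the obstacle.

**Theorem 2** *Let $0<\epsilon<1$ and $\ell=\log(2dH/\epsilon)$. There are deterministic agents with the following guarantees on every linear deterministic system, over an infinite run.*

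| Setting | Bits of memory | $\epsilon$-bad episodes |
|---|---|---|
| (a) Arbitrary start states | $O(d^2H^3\ell^2)$ | $O(dH^2\ell)$ |
| (b) A single start state | $O(dH^3\ell(\ell+\log A))$ | $\mathrm{poly}(d,H,A,\ell)$ |
| (c) Arbitrary start states, with $Q^*(s,\cdot)$ revealed after acting in $s$ | $O(d\ell)$ | $O(H^2/\epsilon^2)$ |

For the polylogarithmic parameters above and $\epsilon=1/25$, the memory needed to have polynomially many bad episodes is thus $d^2$, up to polylogarithmic factors.

### 3.3 Connection to earlier work

*Exploration.* Wen and Van Roy (2013) bounded the number of suboptimal episodes in deterministic systems by the eluder dimension, and Du et al. (2020) treated approximation error. Li and Littman (2010) reduced finite-horizon reinforcement learning to KWIK regression. Theorem 2(a) is a finite-precision version of these ideas and Theorem 2(c) is the classical least-mean-squares argument. We include them for comparison.

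With random rewards, Weisz et al. (2021, 2022) proved exponential lower bounds under linear $Q^*$. The game in Sect. 6.1 is a version of the few-action construction of Weisz et al. (2022). With exact rewards that game is easy. Our contribution is to make it hard again for agents of bounded memory while keeping the rewards exact.

*Memory lower bounds.* Raz (2016) showed that learning parities takes quadratic memory or exponentially many samples, and derived an encryption scheme from this. Theorem 3 below is a real-valued counterpart of that scheme for ordered streams. Over the reals the leading digits of the labels can be learned with little memory, so only the later digits can be hidden.

For real linear regression, Dagan et al. (2019) proved quadratic space bounds for one pass over a linear system. For independent Gaussian inputs and subquadratic memory, Sharan et al. (2019) proved that accuracy $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ samples when $\epsilon$ is small. OpenAI (2026) improved this to $\Omega(d\log(1/\epsilon))$. Blanchard (2024) used a hierarchy of random subspaces to obtain query bounds polynomial in $1/\epsilon$ for convex feasibility, and Yu and Blanchard (2026) obtained exponential tradeoffs at high accuracy.

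These results concern the cost of producing an accurate solution, and they give no superpolynomial bound at constant accuracy. We need a stronger kind of statement: the low-order digits cannot be used for any purpose, even by accumulating weak evidence over the whole run.

## 4 Three agents that learn efficiently

This section proves Theorem 2.

### 4.1 Remembering the known region

Let $N_0=\lceil C_1dH\ell\rceil$ for a large constant $C_1$. Let $\lambda$ be the largest power of two not exceeding $\frac{\epsilon}{2H}(4\sqrt{N_0})^{-H}$. The agent rounds features, rewards and labels toward zero on a dyadic grid, with error at most $\lambda/3$ in norm. This takes $O(H\ell)$ bits per number. Write $u(s,a)$ for a rounded feature.

For each step $h$, the agent keeps a list of pairs $(u_i,y_i)$. Let $\Lambda_h=\lambda^2I+\sum_iu_iu_i^{\mathsf T}$. A feature $u$ is *known* at step $h$ if $u^{\mathsf T}\Lambda_h^{-1}u\le1$, and its predicted value is then $u^{\mathsf T}\Lambda_h^{-1}\sum_iu_iy_i$.

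**Algorithm 1** At step $h$:

1. If some action has an unknown feature, take it. Otherwise take an action with the largest prediction.
2. Suppose the feature $u$ of the chosen action was unknown, and either the episode ends or all actions of the next state are known at step $h+1$. Append $(u,y)$ to list $h$, where $y$ is the reward plus the largest prediction at the next state (zero if the episode ends).

Each insertion at least doubles $\det\Lambda_h$, so a list of length $N$ satisfies $2^N\le(1+N/\lambda^2)^d$. At $N=N_0$ the logarithm of the right side is $O(dH(\ell+\log C_1))$, which is less than $N_0$ for large $C_1$. Thus no list reaches length $N_0$, and the memory bound follows.

Suppose all labels in list $h$ satisfy $|y_i-\theta\cdot u_i|\le\zeta$. For known $u$ we have $\sum_i(u^{\mathsf T}\Lambda_h^{-1}u_i)^2\le1$ and $\lambda^2|u^{\mathsf T}\Lambda_h^{-1}\theta|\le\lambda$. The prediction is therefore within $\sqrt{N_0}\,\zeta+4\lambda/3$ of the true action value. If predictions at step $h+1$ have error at most $\delta_{h+1}$, we may take $\zeta=\delta_{h+1}+\lambda$. Backward induction gives the error bound
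$$\delta_h=\lambda(4\sqrt{N_0})^{H+1-h}\le\epsilon/(2H).$$

An episode with no unknown action loses at most $\epsilon/H$ per step and is not bad. In any other episode, the last unknown action causes an insertion. So at most $HN_0$ episodes are bad, which proves (a).

### 4.2 Returning instead of remembering

With a single start state, the agent can replace each $u_i$ by the action sequence that produced it. It recovers $u_i$ by spending one episode. The lists then take $O(HN_0(H\log A+H\ell))$ bits.

It remains to evaluate tests and predictions in small space. We use modular arithmetic; see Liu et al. (2025) for stronger results of this kind. Both quantities have the form
$$u^{\mathsf T}\Lambda_h^{-1}v=\det(\Lambda_h+vu^{\mathsf T})/\det\Lambda_h-1.$$
After scaling, these are integer matrices with entries of $O(H\ell)$ bits. Any one entry can be recomputed in $O(N_0)$ episodes, and the determinants have $O(dH\ell)$ bits.

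Modulo a prime larger than $d$, compute the traces of the first $d$ powers of the matrix by repeated matrix–vector products. Newton's identities then give the determinant. Only $O(d)$ residues are stored at a time. Repeat this for the first $O(dH\ell)$ primes above $d$, combining the results incrementally by the Chinese remainder theorem. This takes $O(dH\ell)$ bits and polynomially many episodes.

The agent simulates Algorithm 1 in this way until a simulated episode has no unknown action. It then repeats that episode forever. This proves (b).

### 4.3 Learning from a teacher

Start with $w=0$ and act greedily with respect to $w\cdot\phi$. Whenever some revealed value has residual $\Delta=Q^*(s,a)-w\cdot\phi(s,a)$ with $|\Delta|>\epsilon/(2H)$, add $\Delta\,\phi(s,a)$ to $w$. This reduces $\|w-\theta\|^2$ by at least $\epsilon^2/(4H^2)$. Rounding to $O(\ell)$ bits per coordinate preserves half of the reduction. There are at most $8H^2/\epsilon^2$ updates, and an episode without one is not bad. This proves (c). □

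## 5 Masking with a linear function

### 5.1 Problem formulation

An *$M$-bit reader* processes a stream $(x_1,y_1),\dots,(x_T,y_T)$. At step $t$ it sees $x_t$ and forms a query $\omega_t$, which may be any object. It receives the answer $y_t+e(\omega_t)$, where $e$ is a fixed function called the *perturbation*. It then compresses everything it has into $M$ bits for the next step. Its computation is unrestricted, and it may use $t$ and a random tape.

We want a stream of exactly linear labels on which no reader can tell a small perturbation from none.

### 5.2 Solution

Let $m=\lfloor n/(4L)\rfloor$ and $T=2^L$. Uniform subspaces are drawn from the rotation-invariant distribution.

**Algorithm 2** (the mask)

1. Take a complete binary tree of depth $L$, and give its root the space $\mathbb R^n$.
2. Give the two children of each node $v$ independent uniform subspaces of codimension $2m$ in the space $W_v$ of $v$.
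3. At the $t$th leaf from the left, draw a uniform unit vector $x_t$ in the leaf's space.
4. Independently draw $z\sim N(0,I_n)$ and set $y_t=z\cdot x_t$.

Every space in the tree has dimension at least $n/2$.

**Theorem 3** *Let $L,M\ge1$, and let $n\ge\max(400,64L^2)$ be even. There is $\tau\in(0,1)$ with*
$$\log(1/\tau)=O\!\left(L^2\log n+\frac{ML^3}{n^2}\right)$$
*such that the following holds on the stream of Algorithm 2. For every $M$-bit reader and every perturbation with $|e|\le\tau$, the laws of the reader's final state under $e$ and under the zero perturbation are within $2^{-L}$ in total variation.*

For $M=n^2$ and $T\ge n$, only the first $O(\log^3T)$ digits of the labels matter. A reader with unlimited memory, in contrast, detects a generic perturbation of any size after $n+1$ examples.

### 5.3 Analysis

Set
$$\eta=2^{-m/2},\quad \epsilon_1=2^{-M/m}n^{-2n},\quad q=\lceil6n\,\epsilon_1^{-1/m}\rceil,\quad \alpha=\frac{4^{-L}}{48q^2},\quad \rho=\sqrt{1-\cos\alpha},\quad \tau=4^{-L}\rho^L.$$
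Since $m\ge n/(8L)$, we have $\log q=O(L\log n+ML^2/n^2)$. Since $\rho\ge\alpha/2$, the number $\tau$ has the stated size.

In the three lemmas below, $N$ is even and $2m<N\le n$. The measure $\gamma$ is the standard Gaussian on $\mathbb R^N$. The vectors $z,z'\sim\gamma$ are independent, and $z_\alpha=z\cos\alpha+z'\sin\alpha$. The subspaces $W,W_0,W_1$ are uniform of codimension $2m$, independent of each other and of $(z,z')$. We write $P_W$ for orthogonal projection. The proofs are in Appendix A.

The first lemma says that someone who sees only a projection of $z$ cannot use a short message to name a very small set containing $z$.

**Lemma 1** *Let $\sigma=\sigma(W,P_Wz)$ take values in $\{0,1\}^M$. For each $j\in\{0,1\}^M$, let $E_j\subseteq\mathbb R^N$ satisfy $\gamma(E_j)\le\epsilon_1$. Then $\Pr(z\in E_\sigma)\le4\eta$.*

The second says that any test applied to a random projection is, on average over the projection, stable outside a very small set.

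**Lemma 2** *Let $f$ take values in $[0,1]$, and let $F(z)=\mathbf E_W f(W,P_Wz)$. Then*
$$\Pr\big(|F(z)-F(z_\alpha)|>6q^2\alpha+2\eta\big)\le 2(n/q)^m/\eta^2 .$$

Together they allow the weight vector to be changed slightly between two halves of a stream.

**Lemma 3** *Let $\sigma=\sigma(W_0,P_{W_0}z)$ take values in $\{0,1\}^M$, and let each $f_j$ take values in $[0,1]$. Then*
$$\big|\mathbf E f_\sigma(W_1,P_{W_1}z)-\mathbf E f_\sigma(W_1,P_{W_1}z_\alpha)\big|\le 4^{-L}/4 .$$

We apply Lemma 3 at every internal node. The pattern of the argument follows the analysis of pseudorandom generators for bounded space (Nisan 1992; Impagliazzo et al. 1994). In those generators the seed is longer than the reader's memory. Here the reader may have room to store $z$ to all relevant precision.

*Proof of Theorem 3* Fix the reader, its random tape, a perturbation $e$ (possibly zero), and a set of accepting final states. Attach an independent vector $\zeta_v\sim N(0,I_n)$ to each node $v$, with $z=\zeta_{\rm root}$.

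We change the labels by *splitting* the internal nodes one at a time, parents before children. Just before a node $v$ of depth $j$ is split, all leaves below it are labeled by a common weight vector $\mu_v+\rho^j\zeta_v$. Here $\mu_v$ depends only on the Gaussian vectors of the proper ancestors of $v$, and $\mu_{\rm root}=0$. After the split, the leaves below each child $v'$ of $v$ are labeled by
$$\mu_v+\rho^j\big(\sqrt{\cos\alpha}\,\zeta_v+\rho\,\zeta_{v'}\big).$$
This has the required form, with $\mu_{v'}=\mu_v+\rho^j\sqrt{\cos\alpha}\,\zeta_v$. The two vectors in parentheses are standard Gaussians with correlation $\cos\alpha$. After projection onto $W_v$, the split therefore replaces a pair distributed as $(z,z)$ by a pair distributed as $(z,z_\alpha)$.

Condition on everything except the Gaussian vectors of $v$ and its two children, and the spaces and inputs strictly below $v$. This fixes $W_v$, $\mu_v$, the reader's state on reaching the leaves of $v$, and the whole stream after those leaves.

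The stream below a child is determined by the child's space, the projection of its vector in parentheses onto that space, and independent randomness. Condition on this randomness for the left child. The reader's state between the two children is then a message $\sigma$ as in Lemma 3, with $\mathbb R^N=W_v$. Given that state, the acceptance probability is a function $f_\sigma$ of the right child's space and projected vector. So one split changes the acceptance probability by at most $4^{-L}/4$. All $2^L-1$ splits together change it by at most $2^{-L}/4$.

After the last split, the label at leaf $t$ is
$$\mu_t\cdot x_t+\rho^L\xi_t,\qquad \xi_t=\zeta_t\cdot x_t .$$
The $\xi_t$ are independent standard normals, and they are independent of all the $\mu_t$ and $x_t$. Normal laws of variance $\rho^{2L}$ whose means differ by at most $\tau$ are within $\tau/(2\rho^L)=4^{-L}/2$ in total variation. Coupling the answers step by step shows that, on this final stream, the acceptance probabilities under $e$ and under zero differ by at most $2^{-L}/2$.

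Passing back to the original stream, once for $e$ and once for zero, gives a total of $2^{-L}/2+2\cdot 2^{-L}/4=2^{-L}$. □

### 5.4 A consequence for KWIK learners

For a class $\mathcal H$ of real functions, let $\mathcal H^+$ consist of the functions $(u,x)\mapsto h(u)+\psi\cdot x$ with $h\in\mathcal H$, where $\psi$ and $x$ lie in the unit ball of $\mathbb R^n$. Let $n,L$ be as in Theorem 3. Take $\tau$ from that theorem for $M+L+2$ bits, and put $\tau'=\tau/(2\sqrt n)$.

**Corollary 1** *Suppose that, on every fixed sequence of $2^L$ inputs with exact labels, an $M$-bit KWIK learner for $\mathcal H^+$ is $\epsilon$-accurate and abstains at most $B$ times, with probability at least $1-\delta$. Then $\mathcal H$ has a learner for such sequences that tolerates any fixed sequence of label errors of size at most $\tau'$. It is $(\epsilon+\tau')$-accurate and abstains at most $B$ times, with probability at least $1-\delta-2^{1-L}$.*

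*Proof* Draw a mask and put $\psi=z/(2\sqrt n)$. Append $x_t$ to the $t$th input, add $\psi\cdot x_t$ to its label, and subtract $\psi\cdot x_t$ from the given learner's prediction.

For a fixed target and input sequence, this run can be carried out by a reader whose perturbation is $2\sqrt n$ times the label error. The reader also counts abstentions, and records whether any prediction missed the masked, perturbed label by $\epsilon$ or more. With zero perturbation, it records a miss or more than $B$ abstentions with probability at most $\delta+\Pr(\|\psi\|>1)\le\delta+e^{-n/2}$. Theorem 3 adds at most $2^{-L}$. □

## 6 The lower bound for exploration

### 6.1 A game whose clues are minute

The following game is adapted from Weisz et al. (2022). Let $k=24L$, let $\beta\in\{\pm1\}^k$ be a secret, and let $\mathrm{dist}$ denote Hamming distance. Call $w\in\{\pm1\}^k$ *close* if $\mathrm{dist}(w,\beta)<k/4$. Define
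$$g(j)=\tfrac12\big(1+(1-j/k)^2\big),\qquad 0\le j\le k .$$
This function decreases from $1$ to $1/2$, and $g(k/4)=25/32$. It is log-convex, because $\ln(1+u^2)$ is convex on $[0,1]$.

The game lasts at most $R$ rounds. A position consists of a round number, a scale $c\in[0,1]$, a guess $w\in\{\pm1\}^k$, and a set $S\subseteq\{1,\dots,k\}$ of marked coordinates. Play starts in round 1 with $c=1$, $w=(1,\dots,1)$ and $S=\emptyset$. There are two kinds of action.

- *Mark* a coordinate outside $S$, adding it to $S$.
- *Commit*, which is allowed when $|S|\ge k/4$. Let $w'$ be $w$ with the marked coordinates flipped, and let $c'=c\,g(|S|)$. If $w'$ is close or this is round $R$, the game ends with payoff $c'g(\mathrm{dist}(w',\beta))$. Otherwise the next round starts from $(c',w',\emptyset)$.

For a position, define
$$a=\#\{i\notin S:w_i\ne\beta_i\},\qquad b=\#\{i\in S:w_i=\beta_i\},\qquad U=c\,g(|S|+a)\,g(b).$$
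The *nominal value* of a mark is the value of $U$ at the resulting position. The nominal value of a commit is $c\,g(|S|)\,g(a+b)$.

At a position whose own guess is close, we override the rules: every action ends the game and pays its nominal value. No such position can be entered from another position.

**Lemma 4** *The optimal value of every action equals its nominal value. It can be written as $\Phi\cdot\bar\beta^{\otimes4}$, where $\bar\beta=(1,\beta/\sqrt k)$, the vector $\Phi\in\mathbb R^{(k+1)^4}$ depends only on the position and action, and $\|\Phi\|\le\sqrt2$. At a position whose guess is not close, the optimal value is $U$.*

*Proof* We use backward induction. Positions with a close guess are immediate, so consider any other position.

A mark has its nominal value by the induction hypothesis. For a commit, $\mathrm{dist}(w',\beta)=a+b$. Whether the game ends or a new round begins, the commit is therefore worth $c'g(a+b)$, its nominal value.

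Marking a coordinate with $w_i\neq\beta_i$ leaves $U$ unchanged. Marking any other coordinate increases both $|S|+a$ and $b$, and so cannot increase $U$. Since $b\le|S|$, log-convexity gives
$$g(|S|)\,g(a+b)\le g(|S|+a)\,g(b),$$
so a commit is worth at most $U$. If $a>0$, some mark attains $U$. If $a=0$, then $|S|\ge\mathrm{dist}(w,\beta)\ge k/4$, so a commit is allowed and attains $U$. This completes the induction.

Each nominal value is $c$ times a product of two factors $(1+u^2)/2$. In each factor, $u=u_0+\sum_iu_i\beta_i$ with $|u_0|\le1$ and $|u_i|\le1/(2k)$, and these coefficients do not depend on $\beta$. Thus $u=p\cdot\bar\beta$ with $\|p\|^2\le5/4$. The factor is then linear in $\bar\beta^{\otimes2}$, with a coefficient vector of norm at most $9/8$. Taking the tensor product gives $\|\Phi\|\le81/64\le\sqrt2$. □

### 6.2 Proof of Theorem 1

Let $n=2\lfloor d/4\rfloor$. Take $\tau$ from Theorem 3 for $M+1$ bits, and let $R$ be the least integer with $(25/32)^R\le\tau/(2\sqrt n)$. The game has length at most
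$$R(k+1)=O\big(L^3\log d+ML^4/d^2\big).$$
For large $C$, the hypotheses ensure that this is at most $H$, that Theorem 3 applies, and that $1+n+(k+1)^4\le d$.

*The systems.* A state is a position of the game together with a unit vector $x\in\mathbb R^n$, which stays fixed during the episode. Rewards are zero until the game ends. A payoff $v$ yields the reward
$$(1+\psi\cdot x+v)/10,$$
where $\|\psi\|\le1$. Padding with zeros as needed, set
$$\phi=\tfrac12(1,x,\Phi),\qquad \theta=\tfrac15(1,\psi,\bar\beta^{\otimes4}).$$
Since $\|\bar\beta^{\otimes4}\|=4$, both vectors have norm at most one. Lemma 4 gives $Q^*=\theta\cdot\phi$ everywhere. The state space and feature map do not depend on $\beta$ or $\psi$.

Draw $\beta$ uniformly, and independently draw a mask. Put $\psi=z/(2\sqrt n)$, and start episode $t$ at the initial position with the vector $x_t$. We have $\|\psi\|\le1$ except with probability $e^{-n/2}$. For the analysis, extend the agent arbitrarily to rewards outside $[0,1]$, so that the run is defined for every $z$.

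*The agent never comes close.* Say that a *hit* occurs if the initial guess, or any guess committed in the first $2^L$ episodes, is close. Consider a modified run in which closeness is ignored, so that every episode lasts $R$ rounds. It agrees with the true run up to the first hit. The probability of a hit is therefore the same in both.

For fixed $\beta$, the modified run is carried out by an $(M+1)$-bit reader. Given $x_t$, the reader simulates the episode up to its final reward and uses the trajectory as its query. The perturbation is $e=2\sqrt n\,v$, where $v$ is the payoff of that trajectory. Each of the $R$ commits multiplies the scale by at most $25/32$, so $|e|\le\tau$. The reader gives the agent the reward
$$\frac1{10}\Big(1+\frac{y_t+e}{2\sqrt n}\Big),$$
which is exactly the correct one. Its extra bit records whether a hit has occurred.

By Theorem 3, replacing $e$ by zero changes the probability of a hit by at most $2^{-L}$. With zero perturbation, everything the agent sees is independent of $\beta$. By Hoeffding's inequality, each guess is then close with probability at most $e^{-k/8}=e^{-3L}$. There are at most $2^LH\le4^L$ guesses. Hence, in the true run,
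$$\Pr(\text{a hit occurs or }\|\psi\|>1)\le2^{-L}+4^Le^{-3L}+e^{-n/2}\le3\cdot2^{-L}.$$

By averaging, there is a fixed choice of $\beta$, $x_1,\dots,x_T$ and $\psi$, with $\|\psi\|\le1$, for which the agent has no hit with probability at least $1-3\cdot2^{-L}$. On that event every payoff is at most $\tau/(2\sqrt n)<1/10$. The initial guess is not close, so by Lemma 4 the optimal payoff is at least $g(k)=1/2$. Each episode loses more than $(1/2-1/10)/10=1/25$. □

## 7 Conclusion and future work

In deterministic systems with linear optimal values and changing start states, the KWIK approach uses quadratic memory, and every approach with polynomially many bad episodes must do the same. An agent that can return to a single start state may use the environment as its memory instead. The lower bound concerns exact realizability: it works by denying small-memory agents the benefit of exact rewards.

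Three questions remain open here. First, independent and identically distributed start states lie between Theorem 1 and Theorem 2(b), and our mask depends on the order of its inputs. Second, our systems have $O(L)$ actions, and we do not know whether two suffice. Third, we do not know whether $O(\log T)$ digits can replace $O(\log^3T)$ in Theorem 3 when the memory is $n^{2-\Omega(1)}$. That would make Corollary 1 tolerate errors of inverse polynomial size.

## Appendix A: Proofs of the lemmas in Sect. 5

### A.1 Proof of Lemma 1

The argument is a moment bound of the kind used for $k$-plane transforms (Drury 1984).

Let $K=W^\perp$, a uniform subspace of dimension $2m$. For vectors $\Delta_1,\dots,\Delta_m$, let $D_i$ be the distance from $\Delta_i$ to the span of $\Delta_1,\dots,\Delta_{i-1}$. Let $s_j$ be the surface area of the unit sphere in $\mathbb R^j$. The linear Blaschke–Petkantschin formula (Schneider and Weil 2008, Sect. 7.2) states that, for $\Psi\ge0$,
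$$\mathbf E_K\int_{K^m}\Psi\,d\Delta=\int_{(\mathbb R^N)^m}\Psi\prod_{i=1}^m\frac{s_{2m-i+1}}{s_{N-i+1}}\,D_i^{\,2m-N}\,d\Delta. \tag{1}$$
For one vector this is integration in polar coordinates. The general case repeats that step in the orthogonal complement of the earlier vectors. For $1\le j\le n$ we have $n^{-n/2}\le s_j\le34$. The lower bound holds because the unit ball contains a cube of side $2/\sqrt j$.

Let $E_j'=E_j\cap\{\|z\|\le2\sqrt N\}$. Gaussian concentration gives $\Pr(\|z\|>2\sqrt N)\le e^{-N/2}\le\eta$. The Lebesgue measure of $E'_j$ is at most $(2\pi)^{N/2}e^{2N}\epsilon_1\le19^n\epsilon_1$. Put
$$p=\Pr(z\in E'_\sigma\mid W,P_Wz).$$

Given $(W,P_Wz)$, draw further independent copies $z_1,\dots,z_m$ of $z$, and let $\Delta_i=z_i-z\in K$. Let $G$ be the event that $z_i\in E'_\sigma$ and $D_i\ge1$ for every $i$. We bound $\Pr(G)$ in both directions.

Given $W$, $z$ and the earlier copies, $\Delta_i$ is Gaussian on $K$ with identity covariance. The space $K$ contains $m$ orthonormal directions perpendicular to $\Delta_1,\dots,\Delta_{i-1}$. A unit-variance normal lies in $(-1,1)$ with probability less than $2^{-1/2}$. So $D_i<1$ has conditional probability at most $\eta$, while $z_i\in E'_\sigma$ has conditional probability $p$. It follows that
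$$\Pr(G)\ge\Pr(p\ge2\eta)\,\eta^m .$$

For the upper bound, condition on $z$, which is independent of $K$. Given $(z,K)$, the joint density of the $\Delta_i$ on $K^m$ is at most one. Take a union bound over the value $j$ of $\sigma$, and apply (1) to the indicator that $z+\Delta_i\in E'_j$ and $D_i\ge1$ for all $i$. Since $2m<N$ and $n\ge400$,
$$\Pr(G)\le2^M\big(34\,n^{n/2}19^n\epsilon_1\big)^m\le2^M(n^n\epsilon_1)^m=n^{-nm}\le\eta^{2m}.$$

Hence $\Pr(p\ge2\eta)\le\eta^m\le\eta$, and $\mathbf Ep\le3\eta$. Adding the probability that $\|z\|>2\sqrt N$ gives $4\eta$. □

### A.2 Proof of Lemma 2

The first step is a Gaussian form of the classical fact that averaging over planes is smoothing (Falconer 1980).

*Step 1: $F$ is close to a polynomial.* Let $\Pi_W$ be conditional expectation given $P_Wz$, an orthogonal projection on $L^2(\gamma)$. The Hermite component of degree $j$ is isometric to the symmetric power $\mathrm{Sym}^j(\mathbb R^N)$, and $\Pi_W$ acts on it as $P_W^{\otimes j}$ (Janson 1997, Chap. 4). We claim that, on every component of degree $j>2q$,
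$$\mathbf E_W\Pi_W\preceq(n/q)^mI. \tag{2}$$

Identify $\mathbb R^N$ with $V=\mathbb C^h$, where $h=N/2$. A uniform real subspace of codimension $2m$ can be obtained by applying an independent uniform rotation to a uniform complex subspace of complex codimension $m$. Rotations preserve each Hermite component, so it suffices to prove (2) for the complex subspace.

After complexification, the component of degree $j$ is the orthogonal sum of the spaces $\mathrm{Sym}^aV\otimes\mathrm{Sym}^b\bar V$ with $a+b=j$. On each summand, $\Pi_W$ is a tensor product of two orthogonal projections. By symmetry assume $a\ge b$, so that $a\ge q$, and bound the second projection by the identity.

The unitary group acts irreducibly on $\mathrm{Sym}^aV$. By Schur's lemma, the average of the first projection is a scalar. Taking traces, that scalar is
$$\frac{\dim\mathrm{Sym}^a\mathbb C^{h-m}}{\dim\mathrm{Sym}^a\mathbb C^{h}}=\prod_{i=1}^m\frac{h-i}{h+a-i}\le(n/q)^m .$$
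This proves (2).

Let $\chi\in L^2(\gamma)$ be a unit vector with all its components in degrees above $2q$. Since $f(W,P_Wz)$ lies in the range of $\Pi_W$ and has norm at most one,
$$|\langle F,\chi\rangle|\le\mathbf E_W\|\Pi_W\chi\|\le\langle\chi,\mathbf E_W\Pi_W\chi\rangle^{1/2}\le(n/q)^{m/2}.$$
Thus there is a polynomial $F_0$ of degree at most $2q$ with $\|F-F_0\|^2_{L^2(\gamma)}\le(n/q)^m$.

*Step 2: restriction to a circle.* For an angle $t$, let $z_t=z\cos t+z'\sin t$ and $\varphi(t)=F(z_t)$. Let $\varphi_0$ be the Fourier series of $\varphi$ truncated to frequencies of absolute value at most $2q$. Its coefficients have modulus at most one, so its Lipschitz constant is at most $2q(2q+1)\le6q^2$.

The function $t\mapsto F_0(z_t)$ is a trigonometric polynomial of degree at most $2q$, and $\varphi_0$ is the best mean-square approximation to $\varphi$ of that degree. Each $z_t$ has law $\gamma$, so
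$$\mathbf E\,\frac1{2\pi}\int_0^{2\pi}|\varphi(t)-\varphi_0(t)|^2dt\le(n/q)^m .$$
The law of $(z,z')$ is invariant under rotating the pair, and Fourier truncation commutes with shifts. The law of $\varphi(t)-\varphi_0(t)$ is therefore the same for every $t$. Chebyshev's inequality at $t=0$ and $t=\alpha$, together with the Lipschitz bound, proves the lemma. □

### A.3 Proof of Lemma 3

Let $F_j(z)=\mathbf E_{W_1}f_j(W_1,P_{W_1}z)$, and define
$$E_j=\Big\{z:\ \Pr_{z'}\big(|F_j(z)-F_j(z_\alpha)|>6q^2\alpha+2\eta\big)>\eta\Big\}.$$
By Lemma 2 and Markov's inequality,
$$\gamma(E_j)\le2(n/q)^m/\eta^3\le(6n/q)^m\le\epsilon_1 .$$
Lemma 1 gives $\Pr(z\in E_\sigma)\le4\eta$. Both $W_1$ and $z'$ are independent of $(\sigma,z)$, so the difference to be bounded is at most
$$\mathbf E|F_\sigma(z)-F_\sigma(z_\alpha)|\le4\eta+\eta+6q^2\alpha+2\eta .$$
Here $6q^2\alpha=4^{-L}/8$. Also $m\ge16L$, so $7\eta\le7\cdot2^{-8L}\le4^{-L}/8$. □
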